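\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{definition*}{Definition}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\tr}{^{\mathsf{T}}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\fn}[1]{\|#1\|_{\mathsf{F}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\mat}{mat}
\DeclareMathOperator*{\argmin}{argmin}

\title{How Much State Does Shampoo Need?\\
A Topological Lower Bound and a Matching Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
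\maketitle

\begin{abstract}
Shampoo adapts to its gradients by storing a second-moment matrix for each
dimension of the parameter. We ask how much of this state any optimizer needs.
For an $m\times n$ parameter with $m\le n$, we prove that the regret bound of
one-sided Shampoo on the spectral-norm ball requires $mn+\Omega(m^2)$ real
variables, weights included. We assume only that the optimizer is deterministic
and that its state depends continuously on the gradients. More generally,
$mn+\Theta(mq)$ variables are necessary and sufficient for adapting to the $q$
leading directions of the gradients, for every $q$. The lower bound rests on
Gromov's waist inequality. The upper bound improves the guarantee of sketched
preconditioning by a factor of up to $\sqrt{m/q}$. We extend both bounds to
tensors. We also show that the guarantee of diagonal Shampoo takes
$\widetilde\Theta(n^{2/3})$ bits besides the sum of the gradients, far less than
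its $m+n$ accumulators.
\end{abstract}

\section{Introduction}

Preconditioned gradient methods pay for their adaptivity with memory. For an
$m\times n$ parameter, full-matrix AdaGrad \cite{DHS} stores about $m^2n^2$
numbers. The Shampoo algorithm of Gupta, Koren and Singer \cite{GKS} stores
$m^2+n^2$, and its diagonal variant stores $m+n$. Later optimizers save memory
by factoring the preconditioner \cite{Adafactor,SM3}, by sketching it
\cite{Sketchy,Yang}, or by dropping one of its sides \cite{Xie,ASGO}. This paper
asks how far such savings can go before the regret guarantee is lost.

The difficulty is that every optimizer already owns $mn$ numbers, its weights,
which it may read and rewrite as it likes. The state in question is at most of
the same order, and for tensors it is a vanishing fraction of the weights. A
useful lower bound must therefore be additive. It has to account for all $mn$
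numbers exactly, and to exclude every way of storing gradient statistics inside
the weights.

We prove such a bound by counting real variables. Some restriction is needed,
since one real number can encode an entire history. We require that the state be
a continuous function of the past gradients, as it is in gradient descent,
AdaGrad and Shampoo. The update need not be a preconditioned step, and it need
not be Lipschitz or efficiently computable.

\subsection{The matrix case}

Let $m\le n$, let $G_1,\dots,G_T\in\reals^{m\times n}$ be the gradients, and put
\[
L_T=I_m+\sum_{t=1}^T G_tG_t\tr,\qquad R_T=I_n+\sum_{t=1}^T G_t\tr G_t .
\]
For gradients of rank $r$, Theorem~7 of \cite{GKS} bounds the regret of Shampoo
by $\sqrt{2r}D\Tr(L_T^{1/4})\Tr(R_T^{1/4})$, where $D$ is a distance in
Frobenius norm. In that form the bound is already met by a single adaptive step
size, because $(\sum_t\fn{G_t}^2)^{1/2}\le\Tr(L_T^{1/4})\Tr(R_T^{1/4})$. The
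preconditioner helps when distances are measured in spectral norm. On the
spectral unit ball, one-sided Shampoo has regret $O(\Tr(L_T^{1/2}))$
\cite{Xie,ASGO}, which strengthens the original bound. A single step size gives
$O(\sqrt{m\Tr L_T})$ on this ball, which can be $\sqrt m$ times larger.

We study the whole range between these two guarantees. If
$\lambda_1\ge\dots\ge\lambda_m$ are the eigenvalues of $L_T$, define
\begin{equation}\label{eq:gamma}
\Gamma_q(L_T)=\sum_{i\le q}\sqrt{\lambda_i}+\sqrt{m\sum_{i>q}\lambda_i},
\qquad 0\le q\le m .
\end{equation}
A learner with regret $O(\Gamma_q)$ does as well as one-sided Shampoo on the $q$
leading directions, and as well as a single step size on the others. Our main
result is that, for every $1\le q\le m$,
\begin{center}
\emph{regret $O(\Gamma_q)$ takes $mn+\Theta(mq)$ real variables.}
\end{center}
The lower bound is Theorem~\ref{thm:lower} and the upper bound is
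Theorem~\ref{thm:upper}. For $q=m$, the matrix $L_t$ cannot be replaced by any
continuous summary of size $o(m^2)$. For square parameters, $O(m+n)$ extra
variables buy adaptation to only $O(1)$ directions, however they are used.

The proof of the lower bound has three steps. We first drive the learner to a
state from which a certain regret potential can hardly be increased. We then show
that from this state the learner loses on \emph{loops}, which push slowly in one
direction and then undo the push in a single round. These losses are justified
only if the loops point in many different directions. Finally, we use the waist
inequality to find one resulting state that is consistent with loops lying near
almost any low-dimensional subspace. At that state the potential has increased
after all.

\subsection{Related work}

The spectral-norm guarantee is due to Xie et al.~\cite{Xie} and An et
al.~\cite{ASGO}. Jiang et al.~\cite{Jiang} give a spectral-norm analysis of
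two-sided Shampoo. The closest algorithms to ours are Sketchy \cite{Sketchy} and
its one-sided version by Yang et al.~\cite{Yang}. Both use Frequent Directions
\cite{FD}, the matrix form of the Misra--Gries summary \cite{MG}. With a sketch
of rank $2q$, the mirror-descent bound of \cite{Yang} gives
$O\big(\Tr(L_T^{1/2})+m(\sum_{i>q}\lambda_i/q)^{1/2}\big)$. Its second term
exceeds that of \eqref{eq:gamma} by the factor $\sqrt{m/q}$. (The dimension-free
bounds of \cite{Yang} measure the comparator in Euclidean norm.) We keep the
sketch and the standard analysis of its discarded mass, and change how that mass
enters the preconditioner. A low-rank preconditioner with a separately scaled
flat tail also appears in \cite{SunWei}.

Memory lower bounds for convex optimization \cite{MSSV,MNS} and for prediction
with experts \cite{PR} count all the bits of the algorithm, up to constant or
logarithmic factors. They do not resolve a term of lower order than the weights.
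A lower bound on the memory needed to represent a spectral preconditioner for
linear regression is given in \cite{Shaping}.

Counting continuous parameters is the idea behind the nonlinear widths of DeVore,
Howard and Micchelli \cite{DHM}. The closest use for optimizers is in
\cite{Marc}, where the Borsuk--Ulam theorem limits how accurately a continuous
encoder can reproduce a prescribed adaptive update; see also \cite{Alvarez} for
dimension obstructions on the state of a learner. A learner with low regret need
not reproduce any particular update, so a different argument is required here.
We know of no earlier published lower bound on the state needed for Shampoo's
regret guarantees.

\section{Background and technical tools}

We write $A\bullet B=\Tr(A\tr B)$, and $\norm{A}_2$, $\fn{A}$, $\norm{A}_*$ for
the spectral, Frobenius and nuclear norms. A scalar function acts on a symmetric
matrix through its eigenvalues. In particular, $A_+$ is the positive part of $A$.

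\subsection{Online optimization with continuous state}

On round $t=1,\dots,T$ the learner predicts $W_t\in\reals^{m\times n}$ and then
observes a gradient $G_t$ with $\fn{G_t}\le1$. Its regret is
\[
\cR_T=\max_{U\in\cW}\sum_{t=1}^T G_t\bullet(W_t-U).
\]
Unless stated otherwise, $\cW=\{U:\norm U_2\le1\}$. Our lower bounds use only
linear losses, and our upper bounds extend to convex losses by linearization.

\begin{definition*}
A \emph{continuous learner with $D$ variables} consists of an initial state
$z_0\in\reals^D$ and maps $\psi_t,F_t$, with
\[
W_t=\psi_t(z_{t-1}),\qquad z_t=F_t(z_{t-1},G_t)\in\reals^D,
\]
such that each $z_t$ is a continuous function of $(G_1,\dots,G_t)$.
\end{definition*}

The maps may depend on $t$ and $T$ and may use unlimited working memory within a
round. The predictions need not be continuous, nor lie in $\cW$.

\subsection{Adaptive regularization}

We use the mirror-descent bound \cite[Lemma~1]{GKS} in the following form. It is
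obtained by summing by parts and using $\norm{W_t-U}_2\le2$. The preconditioners
are allowed to decrease.

\begin{lemma}\label{lem:omd}
Let $\cW$ be a closed convex subset of the spectral unit ball, let $W_1\in\cW$,
and let $H_0,\dots,H_T\succ0$. The update
\begin{equation}\label{eq:omd}
W_{t+1}=\argmin_{W\in\cW}\Big\{G_t\bullet W+
\tfrac12\Tr\big((W-W_t)\tr H_t(W-W_t)\big)\Big\}
\end{equation}
satisfies
\[
\cR_T\le2\Big(\Tr H_0+\sum_{t=1}^T\norm{H_t-H_{t-1}}_*\Big)
+\frac12\sum_{t=1}^T G_tG_t\tr\bullet H_t^{-1}.
\]
\end{lemma}

\subsection{The waist inequality}

Every continuous map to a space of lower dimension has a fiber whose
neighborhoods are as large as those of a linear subspace of the corresponding
codimension. Let $\xi_d$ denote a standard Gaussian vector in $\reals^d$.

\begin{lemma}[Gromov \cite{Gromov}; see {\cite[Theorem~1.1]{Klartag}}]
\label{lem:gromov}
Let $1\le d'\le d$ and let $f:\reals^d\to\reals^{d'}$ be continuous. Then some
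fiber $F=f^{-1}(y)$ satisfies
$\Pr[\dist(\xi_d,F)\le r]\ge\Pr[\norm{\xi_{d'}}\le r]$ for all $r>0$.
\end{lemma}

Since gradients are bounded, we need a version for balls. It is proved in
Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:waist}
Let $1\le d'\le d$. Every continuous map from
$\{x\in\reals^d:\norm x\le25d\}$ to $\reals^{d'}$ has a nonempty fiber $F$ with
$\E\dist(\xi_d,F)^2\le d'+1$.
\end{lemma}

\subsection{Matrix inequalities}

We use two classical facts; see \cite{Carlen}. By L\"owner's theorem,
$0\preceq A\preceq B$ implies $A^a\preceq B^a$ for $a\in[0,1]$. By Klein's
inequality, if $\Phi$ is concave and differentiable on $[0,\infty)$ and
$A,B\succeq0$, then
\begin{equation}\label{eq:klein}
(B-A)\bullet\Phi'(B)\le\Tr\Phi(B)-\Tr\Phi(A).
\end{equation}

\section{The lower bound for matrices}\label{sec:lower}

This section proves the following theorem.

\begin{theorem}\label{thm:lower}
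There are absolute constants $c,C>0$ with the following property. Let
$1\le q\le m\le n$, $\rho\ge1$, $s\ge1$ and $T\ge n^C$. Suppose that a continuous
learner with $mn+s$ variables satisfies $\cR_T\le\rho\,\Gamma_q(L_T)$ on every
gradient sequence. Then
\[
s\ge c\,mq/\rho^6 .
\]
\end{theorem}

For constant $\rho$ the bound is tight, by Theorem~\ref{thm:upper}. It also shows
that a polynomial saving in state costs a polynomial factor in regret: with $q=m$
and $s=m^{2-\epsilon}$ we get $\rho=\Omega(m^{\epsilon/6})$. We do not claim that
the exponent $6$ is optimal, and the constant $c$ from our proof is very small.
The theorem does not cover randomized or discontinuous updates. Every buffer
counts toward $s$, so it places no limit on a method that keeps a full momentum
matrix.

Put
\[
\beta=256\rho^2,\qquad J=\lceil100\beta\rceil,\qquad p=\lceil q/J\rceil,
\]
and assume for a contradiction that $s\le mq/(2J^3)$. Since $s\ge1$, this gives
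$J\le m$, and therefore
\begin{equation}\label{eq:params}
\frac pm\le\frac2J,\qquad Js+2\le\frac{mp}J .
\end{equation}
Let $\mu$ be a large parameter. The notation $O^*(\cdot)$ hides factors bounded
by a fixed polynomial in $n$, independent of $\mu$ and of the learner. We will
take $\mu$ to be a sufficiently large fixed power of $n$, and choose $C$ so that
$T\ge(J+1)(m\mu^3+1)$.

We use two independent random matrices. The first, $Y\in\reals^{m\times p}$, has
independent standard Gaussian entries, and $P_Y$ denotes the projection onto its
column space. The second, $Z$, is uniform on the sphere $\fn Z=\frac12$ in
$\reals^{m\times n}$. Let $\cU$ be the set of $m\times n$ matrices that vanish
outside the first $m$ columns and have spectral norm at most $\frac12$. The regret
guarantee will be used only for comparators $U+Z$ with $U\in\cU$.

A \emph{position} is a pair $(t,z)$ such that some sequence of $t$ gradients leads
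to the state $z$. Any such sequence is a \emph{history} of the position, and a
sequence fed to the learner from there on is a \emph{continuation}. The learner's
behavior on a continuation is the same for all histories. For a history or a
continuation $h$, summing over its rounds, define
\begin{align*}
\cR_h(U)&=\sum_t G_t\bullet(W_t-U),\\
c_Y(h)&=\sum_t c_Y(G_t),\qquad
c_Y(G)=\frac\beta\mu\Big(\frac pm\fn{P_YG}^2+\fn{(I-P_Y)G}^2\Big).
\end{align*}
The cost $c_Y(G)$ is at most $\beta\fn G^2/\mu$, and is much smaller when the
columns of $G$ lie near the range of $Y$. Our first lemma provides a position
from which no short continuation creates noticeably more regret than it costs.
The selection is in the spirit of Ekeland's variational principle \cite{Ekeland}.

\begin{lemma}\label{lem:stable}
There are a position $(t,z)$ with $t\le T-J-1$ and a matrix $U\in\cU$ with
$\fn U^2\le m/32$ for which the following holds. Consider finitely many
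continuations that have the same length, at most $J+1$, and end in the same
state. Let $h$ be chosen among them as a measurable function of $(Y,Z)$. Then for
every $\Delta$ with $U\pm\Delta\in\cU$,
\begin{equation}\label{eq:master}
\E\big[\cR_h(U-\Delta+Z)-c_Y(h)\big]\le\mu\fn\Delta^2+\mu^{-2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $h=(G_1,\dots,G_t)$ be a history. Pad it with zero gradients to length $T$,
which does not change its regret. Let $\mathbf G=[G_1\ \cdots\ G_t]$,
$x=\fn{P_Y\mathbf G}$ and $y=\fn{(I-P_Y)\mathbf G}$. Then
$\norm{\mathbf G}_*\le\sqrt p\,x+\sqrt m\,y$. As $p\le q$, the squared singular
values of $\mathbf G$ beyond the $q$'th sum to at most $y^2$. Hence
$\Gamma_q(L_T)\le2(m+\sqrt p\,x+\sqrt m\,y)$. For $U\in\cU$ and $\mu\ge256\rho$,
the guarantee and the AM--GM inequality give
\begin{equation}\label{eq:cap}
\cR_h(U+Z)\le2\rho m+\frac{2\rho^2\mu m}\beta+c_Y(h)\le\frac{\mu m}{64}+c_Y(h).
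\end{equation}

For each position define
\[
V_{t,z}(U)=\E\sup_h\big\{\cR_h(U+Z)-c_Y(h)\big\}-\frac\mu2\fn U^2,
\]
where $h$ ranges over the histories of $(t,z)$. The supremum is Lipschitz in
$(U,Z,P_Y)$ and convex in $U$. Call $\max_{\cU}V_{t,z}$ the \emph{value} of the
position. The initial position has value $0$, and by \eqref{eq:cap} no value
exceeds $\mu m/64$.

Start from the initial position. As long as some continuation of length at most
$J+1$ raises the value by more than $\mu^{-2}$, follow it. This stops after at
most $m\mu^3$ moves, at a position $(t,z)$ with $t\le T-J-1$. Write $V=V_{t,z}$
and let $U$ maximize $V$ over $\cU$. Since $V(U)\ge0$, inequality \eqref{eq:cap}
gives $\fn U^2\le m/32$.

Let $(t',z')$ be the common end of the given continuations. Any history of
$(t,z)$ followed by any of them is a history of $(t',z')$. Therefore
\[
V(U-\Delta)+\E\big[\cR_h(U-\Delta+Z)-c_Y(h)\big]
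\le V_{t',z'}(U-\Delta)\le V(U)+\mu^{-2}.
\]
Convexity of the supremum gives $V(U-\Delta)+V(U+\Delta)\ge2V(U)-\mu\fn\Delta^2$.
Since $V(U+\Delta)\le V(U)$, we get $V(U-\Delta)\ge V(U)-\mu\fn\Delta^2$, and
\eqref{eq:master} follows.
\end{proof}

Fix this position and this $U$ for the rest of the section. When $h$ does not
depend on $Z$, we may drop $Z$ from \eqref{eq:master}, because $\cR_h$ is affine
and $\E Z=0$. We take $\Delta=0$ unless we say otherwise.

Write the singular value decomposition $U=\sum_{i=1}^m\sigma_iu_iv_i\tr$, with
the $v_i$ supported on the first $m$ coordinates. At least $m/2$ indices have
$\sigma_i\le\frac14$. Let $\Pi$ project onto the span of the corresponding $u_i$,
and let the columns of $Q\in\reals^{n\times p}$ be $p$ of the corresponding
$v_i$. Then
\begin{equation}\label{eq:room}
\Delta=\Pi XQ\tr,\quad\norm\Delta_2\le\tfrac14
\qquad\Longrightarrow\qquad U\pm\Delta\in\cU .
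\end{equation}
Indeed, $(I-\Pi)U$ and $\Pi U\pm\Delta$ have orthogonal column spaces, orthogonal
row spaces, and norms at most $\frac12$.

For a matrix $G$, let $W^{(j)}$ be the learner's prediction after a continuation
of $j$ copies of $G$. The \emph{$j$'th loop} consists of these $j$ copies followed
by the gradient $-jG$. Its gradients sum to zero, so its regret against every
comparator equals
\[
\pi_j(G)=\sum_{i=0}^{j-1}\ell_i-j\,\ell_j,\qquad\text{where }
\ell_i=G\bullet(W^{(i)}-U).
\]
Gradient descent with step size $\eta$ has $\pi_j(G)=\frac\eta2j(j+1)\fn G^2$.
The next lemma thus says that an arbitrary learner behaves, on average over $j$,
as if its step size were at least of order $1/\mu$.

\begin{lemma}\label{lem:loops}
Let $G=XQ\tr$ for some $X\in\reals^{m\times p}$, with $\fn G\le1/(2J)$. Then
$\fn{W^{(j)}-U}=O^*(1/\mu)$ for $0\le j\le J$, and
\[
\sum_{j=1}^J\frac{\pi_j(G)}{j(j+1)}\ge
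\frac J{4\mu}\fn{\Pi G}^2-\frac{2\beta}\mu\fn G^2-\frac2{\mu^2}.
\]
\end{lemma}

\begin{proof}
Let $j\le J$ maximize $\omega=\fn{W^{(j)}-U}$, and suppose $\omega>0$. Feed $j$
copies of $G$ and then $(W^{(j)}-U)/\omega$. The regret against $U$ is at least
$\omega-j\omega/(2J)\ge\omega/2$, and the cost is at most $(J+1)\beta/\mu$. So
\eqref{eq:master} gives $\omega=O^*(1/\mu)$.

Next let $\bar\ell_j=\frac1j\sum_{i<j}\ell_i$. Then
$\pi_j(G)/(j(j+1))=\bar\ell_j-\bar\ell_{j+1}$, so the sum in the lemma equals
$\ell_0-\bar\ell_{J+1}$. Applying \eqref{eq:master} to the single gradient $-G$
gives
\[
\ell_0\ge-\frac\beta\mu\fn G^2-\mu^{-2}.
\]
Now apply \eqref{eq:master} to $J+1$ copies of $G$ with
$\Delta=(J+1)\Pi G/(2\mu)$, which \eqref{eq:room} allows:
\[
(J+1)\bar\ell_{J+1}+\frac{(J+1)^2}{2\mu}\fn{\Pi G}^2-\frac{(J+1)\beta}\mu\fn G^2
\le\frac{(J+1)^2}{4\mu}\fn{\Pi G}^2+\mu^{-2}.
\]
Thus $-\bar\ell_{J+1}\ge\frac J{4\mu}\fn{\Pi G}^2-\frac\beta\mu\fn G^2-\mu^{-2}$.
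Adding the two estimates proves the claim.
\end{proof}

It remains to show that the learner cannot record the direction of a loop. To
keep $mn$ of its variables occupied, we add a small perturbation to the last
gradient of each loop. Let $d=mp+Jmn$ and $\alpha=1/(50dJ)$. For
\[
x=(X,\Theta_1,\dots,\Theta_J)\in\reals^{m\times p}\times(\reals^{m\times n})^J
=\reals^d,\qquad\norm x\le25d,
\]
put $G=\alpha XQ\tr$, so that $\fn G\le1/(2J)$. Let $h_j(x)$ consist of $j$ copies
of $G$ followed by $-jG+\mu^{-1/2}\Theta_j$. For large $\mu$, all these gradients
have norm at most $1$. The first part of Lemma~\ref{lem:loops} and the definition
of the cost give
\begin{align}
\cR_{h_j(x)}(U+Z)&=\pi_j(G)-\mu^{-1/2}\,\Theta_j\bullet Z+O^*(\mu^{-3/2}),
\label{eq:loopregret}\\
c_Y(h_j(x))&=j(j+1)\,c_Y(G)+O^*(\mu^{-3/2}).\label{eq:loopcost}
\end{align}
Moreover, $\pi_j(G)$ and $c_Y(G)$ are both $O^*(1/\mu)$ in absolute value.

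\begin{lemma}\label{lem:collision}
There is a measurable map $Y\mapsto x(Y)=(X,\Theta_1,\dots,\Theta_J)$, taking
finitely many values in the ball $\norm x\le25d$, such that:
\begin{enumerate}[label=(\roman*),nosep]
\item for each $j\le J$, the state at the end of $h_j(x(Y))$ does not depend on
$Y$;
\item $\E\fn{X-Y}^2\le Js+2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Send $x$ to the list of the $J$ states in which $h_1(x),\dots,h_J(x)$ end. This is
a continuous map into $\reals^{d'}$ with $d'=J(mn+s)$, and $d'\le d$ by
\eqref{eq:params}. Let $F$ be the fiber given by Lemma~\ref{lem:waist}. Let
$F_0,F_1,\dots,F_J$ be its projections onto the $J+1$ blocks of coordinates.

We claim that $F_j$ has diameter $O^*(\mu^{-1/2})$ for $j\ge1$. Take $x,x'\in F$.
The continuations $h_j(x)$ and $h_j(x')$ end in the same state. So we may apply
\eqref{eq:master} to the one whose perturbation has the smaller inner product with
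$Z$. By \eqref{eq:loopregret} and \eqref{eq:loopcost},
\[
\tfrac12\mu^{-1/2}\,\E\big|(\Theta_j-\Theta_j')\bullet Z\big|
=\mu^{-1/2}\,\E\max\{-\Theta_j\bullet Z,\,-\Theta_j'\bullet Z\}=O^*(1/\mu).
\]
The claim follows, since $\E|\Theta\bullet Z|=\Omega(\fn\Theta/\sqrt{mn})$.

The expected squared distance from $\xi_{mn}$ to any fixed point is at least $mn$.
Hence $\E\dist(\xi_{mn},F_j)^2\ge mn-O^*(\mu^{-1/2})$ for $j\ge1$. Because
$F\subseteq F_0\times\dots\times F_J$,
\[
J(mn+s)+1\ge\E\dist(\xi_d,F)^2\ge\E\dist(Y,F_0)^2+Jmn-O^*(\mu^{-1/2}).
\]
The terms $Jmn$ cancel, and $\E\dist(Y,F_0)^2\le Js+\frac32$ for large $\mu$.
Take a sufficiently fine finite net of $F$, and let $x(Y)$ be a point of the net
whose first block is closest to $Y$.
\end{proof}

The theorem now follows by combining the three lemmas.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $x(Y)$ be as in Lemma~\ref{lem:collision}, and let $G=\alpha XQ\tr$. By part
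(i) we may apply \eqref{eq:master} to $h_j(x(Y))$. With \eqref{eq:loopregret} and
\eqref{eq:loopcost}, this gives
\[
\E\,\frac{\pi_j(G)}{j(j+1)}\le\E\,c_Y(G)+O^*(\mu^{-3/2}),\qquad j=1,\dots,J.
\]
Since $(I-P_Y)Y=0$, we have
$c_Y(G)\le\frac{\beta\alpha^2}\mu\big(\frac pm\fn X^2+\fn{X-Y}^2\big)$. Sum over
$j$, apply Lemma~\ref{lem:loops}, and multiply by $\mu/(J\alpha^2)$:
\begin{equation}\label{eq:final}
\frac14\E\fn{\Pi X}^2\le\beta\Big(\frac2J+\frac pm\Big)\E\fn X^2
+\beta\,\E\fn{X-Y}^2+O^*(\mu^{-1/2}).
\end{equation}
By part (ii) and \eqref{eq:params}, $\E\fn{X-Y}^2\le mp/J\le mp/100$. Also
$\E\fn Y^2=mp$ and $\E\fn{\Pi Y}^2\ge mp/2$. The triangle inequality in $L^2$
gives $\E\fn X^2\le\frac54mp$ and $\E\fn{\Pi X}^2\ge\frac13mp$. Dividing
\eqref{eq:final} by $mp$, we obtain
\[
\frac1{12}\le\frac{6\beta}J+O^*(\mu^{-1/2})\le0.06+O^*(\mu^{-1/2}).
\]
This is false when $\mu$ is a large enough power of $n$. Hence $s>mq/(2J^3)$, and
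$J=O(\rho^2)$.
\end{proof}

\section{A matching algorithm}\label{sec:upper}

Algorithm~1 keeps a Frequent Directions sketch $C_t$ of rank less than $2q$, and a
scalar $\delta_t$ that measures the discarded mass. Sketchy \cite{Sketchy}
preconditions with a matrix of the form $(C_t+\delta_tI)^{1/2}$. This assigns mass
$\delta_t$ to each of the $m$ directions, although only $O(q\delta_t)$ was
discarded in total. We lower the preconditioner outside the sketch to the
corresponding average. The result is neither increasing in $t$ nor an upper bound
on $L_t^{1/2}$, and the analysis has to do without both properties. We allow a
general exponent $a$ for use in Appendix~\ref{app:diag}.

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.84\textwidth}
Parameters: $q\le m$, $a=\frac12$, $\gamma=\sqrt{q/m}$.\\
Initialize $W_1=0$, $C_0=0$, $\delta_0=1$, $H_0=\gamma I$.\\
For $t=1,\dots,T$:
\begin{enumerate}[nosep]
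\item Predict $W_t$, observe $G_t$, and set $A_t=G_tG_t\tr$.
\item Let $\theta_t$ be the $2q$'th largest eigenvalue of $C_{t-1}+A_t$, or $0$ if
$2q>m$. Set
\begin{gather*}
C_t=(C_{t-1}+A_t-\theta_tI)_+,\qquad D_t=C_{t-1}+A_t-C_t,\\
\delta_t=\delta_{t-1}+\frac{\Tr D_t}{2q},\qquad
H_t=(C_t+\delta_tI)^a-(1-\gamma)\delta_t^aI .
\end{gather*}
\item Compute $W_{t+1}$ by \eqref{eq:omd}.
\end{enumerate}
\end{minipage}}

\medskip
Algorithm 1: Sketched one-sided Shampoo with an averaged tail.
\end{figure}

\begin{theorem}\label{thm:upper}
Let $1\le q\le m$, and let $\cW\ni0$ be a closed convex subset of the spectral
unit ball. Algorithm~1 is a continuous learner with $mn+8mq+2$ variables, and
$\cR_T=O(\Gamma_q(L_T))$ with an absolute constant.
\end{theorem}

The proof uses the following properties of Step~2.

\begin{lemma}\label{lem:sketch}
Run Step~2 on any $A_1,\dots,A_T\succeq0$, with $a\in\{\frac12,\frac14\}$ and
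$\gamma\in(0,1]$. Put $M=\sum_tA_t$, $\kappa=\gamma^{-1/(2a)}$, and
\[
\phi_\delta(x)=(x+\delta)^{-1/2}+\kappa\,\delta^{3/2}(x+\delta)^{-2}.
\]
Then:
\begin{enumerate}[label=(\roman*),nosep]
\item $C_T\preceq M$ and $q\delta_T\le q+\sum_{i>q}\lambda_i(M)$;
\item $\Tr H_0+\sum_t\norm{H_t-H_{t-1}}_*\le\Tr(M^a)+(\gamma m+4q)\,\delta_T^a$;
\item $H_t^{-1/(2a)}\preceq40\,\phi_{\delta_t}(C_t)$ for all $t\ge0$;
\item $\sum_tA_t\bullet\phi_{\delta_t}(C_t)\le2\Tr(M^{1/2})+18\kappa q\sqrt{\delta_T}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each $C_t$ has rank less than $2q$. Either $D_t=0$, or its $2q$ largest
eigenvalues all equal $\theta_t$. In both cases
$0\preceq D_t\preceq(\delta_t-\delta_{t-1})I$. In particular, $C_t+\delta_tI$ is
nondecreasing in $t$.

(i) The matrix $\bar D=\sum_tD_t=M-C_T$ satisfies $0\preceq\bar D\preceq M$ and
$\bar D\preceq(\delta_T-1)I$. Computing its trace in an eigenbasis of $M$ gives
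$2q(\delta_T-1)\le q(\delta_T-1)+\sum_{i>q}\lambda_i(M)$.

(ii) By L\"owner's theorem, $H_{t-1}-H_t\preceq(\delta_t^a-\delta_{t-1}^a)I$. Also
$H_{t-1}-H_t\preceq H_{t-1}-\gamma\delta_{t-1}^aI$, and the right side has rank
less than $2q$. So $H_{t-1}-H_t$ has fewer than $2q$ positive eigenvalues, and
$\Tr(H_{t-1}-H_t)_+\le2q(\delta_t^a-\delta_{t-1}^a)$. The left side of (ii) equals
$\Tr H_T+2\sum_t\Tr(H_{t-1}-H_t)_+$. Finally,
$\Tr H_T\le\Tr(C_T^a)+\gamma m\delta_T^a$.

(iii) Let $x$ be an eigenvalue of $C_t$, let $y$ be the corresponding eigenvalue
of $H_t$, and let $\delta=\delta_t$. If $x\ge\delta$, then
$y\ge(1-2^{-a})(x+\delta)^a$, so $y^{-1/(2a)}\le40(x+\delta)^{-1/2}$. If
$x<\delta$, then $y\ge\gamma\delta^a$, so
$y^{-1/(2a)}\le\kappa\delta^{-1/2}\le4\kappa\delta^{3/2}(x+\delta)^{-2}$.

(iv) The function $\phi_\delta$ is the derivative of the concave function
\[
\Phi_\delta(x)=2\sqrt{x+\delta}-2\sqrt\delta+\kappa\sqrt\delta\,\frac x{x+\delta}.
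\]
We have $\Phi_\delta(0)=0$. Since $\kappa\ge1$, we also have
$\phi_\delta\le2\kappa/\sqrt\delta$ and
$\partial_\delta\Phi_\delta\ge-2\kappa/\sqrt\delta$. Write
$A_t=(C_t-C_{t-1})+D_t$. By \eqref{eq:klein} and the bound on the rank of
$C_{t-1}$,
\begin{align*}
(C_t-C_{t-1})\bullet\phi_{\delta_t}(C_t)
&\le\Tr\Phi_{\delta_t}(C_t)-\Tr\Phi_{\delta_t}(C_{t-1})\\
&\le\Tr\Phi_{\delta_t}(C_t)-\Tr\Phi_{\delta_{t-1}}(C_{t-1})
+8\kappa q\big(\sqrt{\delta_t}-\sqrt{\delta_{t-1}}\big).
\end{align*}
For the discarded part,
\[
D_t\bullet\phi_{\delta_t}(C_t)\le2q(\delta_t-\delta_{t-1})\cdot
\frac{2\kappa}{\sqrt{\delta_t}}\le8\kappa q\big(\sqrt{\delta_t}-\sqrt{\delta_{t-1}}\big).
\]
Sum over $t$ and use
$\Tr\Phi_{\delta_T}(C_T)\le2\Tr(C_T^{1/2})+2\kappa q\sqrt{\delta_T}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Here $\gamma m=\kappa q=\sqrt{mq}\ge q$. Lemmas~\ref{lem:omd}
and~\ref{lem:sketch} give
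\[
\cR_T=O\Big(\Tr(M^{1/2})+\sqrt{mq\delta_T}\Big)
=O\Big(\Tr(L_T^{1/2})+m+\sqrt{m\textstyle\sum_{i>q}\lambda_i(L_T)}\Big).
\]
This is $O(\Gamma_q(L_T))$, since $m\le\Tr(L_T^{1/2})\le\Gamma_q(L_T)$.

The triple $(W_{t+1},C_t,\delta_t)$ depends continuously on the gradients. A
low-rank factor of $C_t$ may not, so we store $\mathcal A(C_t)$ instead. Here
$\mathcal A$ is a fixed linear map into $\reals^{8mq+1}$ that is injective on
matrices of rank at most $2q$. Almost every linear map has this property. Indeed,
a difference of two such matrices equals $XY\tr$ with
$X,Y\in\reals^{m\times4q}$. The triples $(\mathcal A,X,Y)$ with $XY\tr\ne0$ and
$\mathcal A(XY\tr)=0$ form a manifold whose dimension is one less than that of the
space of maps $\mathcal A$. Its projection to that space has measure zero.
\end{proof}

\section{The bounds for tensors}

Consider tensors of order $k\ge2$ and size $n\times\dots\times n$. As in
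\cite{GKS}, $\mat_i(U)$ is the $n\times n^{k-1}$ matrix whose rows are the slices
of $U$ along dimension $i$. Shampoo's statistic for that dimension is
$H_T^i=I_n+\sum_t\mat_i(G_t)\mat_i(G_t)\tr$. We take
\[
\cW=\{U:\norm{\mat_i(U)}_2\le1\text{ for all }i\}.
\]
For $k\ge3$ the statistics are much smaller than the $n^k$ weights. Even so, the
weights cannot absorb them.

\begin{theorem}\label{thm:tensor}
Fix a dimension $i$, and let $1\le q\le n$, $\rho\ge1$, $s\ge1$ and $T\ge n^{Ck}$.
If a continuous learner with $n^k+s$ variables satisfies
$\cR_T\le\rho\,\Gamma_q(H_T^i)$ on every gradient sequence, then
$s\ge c\,nq/\rho^6$. Conversely, $n^k+8nq+2$ variables suffice for regret
$O(\Gamma_q(H_T^i))$.
\end{theorem}

\begin{proof}
Assume $i=1$ and identify each tensor with its first matricization. The upper
bound is then Theorem~\ref{thm:upper}. For the lower bound, order the columns so
that the first $n$ are indexed by $(b,\dots,b)$, $b=1,\dots,n$. It suffices to
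check that the comparators $U+Z$ of Section~\ref{sec:lower} lie in $\cW$. This is
clear for $k=2$, so let $k\ge3$. A tensor $U\in\cU$ has entries
$U_{a,b,\dots,b}=A_{ab}$ with $\norm A_2\le\frac12$, and is zero elsewhere. For
$j\ge2$, the rows of $\mat_j(U)$ have disjoint supports, and their norms are the
column norms of $A$. Thus $\norm{\mat_j(U)}_2\le\frac12$ for all $j$. Also
$\norm{\mat_j(Z)}_2\le\fn Z=\frac12$.
\end{proof}

\appendix

\section{Diagonal Shampoo}\label{app:diag}

In this appendix $\cW=[-1,1]^{m\times n}$ with $m\le n$, and
\[
\Gamma^{\mathrm{diag}}=\Tr\big(\diag(L_T)^{1/4}\big)\Tr\big(\diag(R_T)^{1/4}\big).
\]
On this domain, the bound of \cite[Theorem~13]{GKS} for diagonal Shampoo is
$O(\sqrt r\,\Gamma^{\mathrm{diag}})$, and the algorithm uses $m+n$ accumulators.
We show that about $n^{2/3}$ are enough, and that this exponent is optimal even
for $r=1$.

The argument of Section~\ref{sec:lower} does not give this lower bound, and we
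use a different measure of memory. A \emph{sum-based learner with $B$ bits} is
given $S_{t-1}=\sum_{i<t}G_i$ for free and keeps $B$ further bits, which it
updates in any way. Its prediction $W_t\in\cW$ is a function of $t$, $S_{t-1}$,
these bits, and a random seed drawn at the start. All maps are measurable. This is
the form taken by dual averaging.

\begin{theorem}\label{thm:diag}
There is a deterministic sum-based learner with $O(n^{2/3}\log(2nT))$ bits and
regret $O(\Gamma^{\mathrm{diag}})$. Conversely, let $T\ge16n^6$. Suppose that a
sum-based learner with $B$ bits has $\E\cR_T\le\rho\,\Gamma^{\mathrm{diag}}$ on
every sequence of gradients with at most one nonzero entry each. Then
$B+1=\Omega(n^{2/3}/\rho^{4/3})$.
\end{theorem}

\begin{proof}[Proof of the upper bound]
Let $A_t$ be $\frac12\diag(G_tG_t\tr)$ with its diagonal entries rounded up to
multiples of $1/(2nT)$. Then $\Tr A_t\le1$ and $M=\sum_tA_t\preceq\diag(L_T)$. Run
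Step~2 of Algorithm~1 with $a=\frac14$, $q=\lceil m^{2/3}\rceil$ and $\gamma=q/m$,
so that $\kappa=m^2/q^2\le q$. All matrices are diagonal, and $(C_t,\delta_t)$
fits in $O(q\log(2nT))$ bits. Let $u_t$ be the diagonal of $H_t$, and let
$b=\Tr(\diag(L_T)^{1/4})\ge q$.

For $i>q$ we have $\lambda_i(M)^{1/4}\le b/q$, so
$\sum_{i>q}\lambda_i(M)\le b^4/q^3$. Lemma~\ref{lem:sketch}(i) gives
$q\delta_T^{1/4}\le2b$. The bounds in parts (ii) and (iv) are therefore $O(b)$ and
$O(b^2)$.

Since $C_{t-1}$ has rank less than $2q$, the eigenvalues of $C_{t-1}+A_t$ from the
$2q$'th on sum to at most $\Tr A_t\le1$. Hence $\Tr D_t\le2q$ and
$\delta_t\le\delta_{t-1}+1$. So
$C_t+\delta_tI\preceq3(C_{t-1}+\delta_{t-1}I)$, and for these diagonal matrices
$\phi_{\delta_{t-1}}(C_{t-1})\preceq9\,\phi_{\delta_t}(C_t)$. With part (iii), we
obtain
\begin{equation}\label{eq:rows}
\norm{u_0}_1+\sum_t\norm{u_t-u_{t-1}}_1=O(b),\qquad
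\sum_{t,i,j}\frac{G_{t,ij}^2}{u_{t-1,i}^2}=O(b^2).
\end{equation}
Construct $v_t\in\reals^n$ from the columns in the same way.

Let $f_t(S)=\max_{W\in\cW}\{-S\bullet W-\frac12\sum_{i,j}u_{t,i}v_{t,j}W_{ij}^2\}$,
and let $W_t$ be the maximizer in $f_{t-1}(S_{t-1})$. Strong concavity gives
\[
f_{t-1}(S_t)\le f_{t-1}(S_{t-1})-G_t\bullet W_t
+\frac12\sum_{i,j}\frac{G_{t,ij}^2}{u_{t-1,i}v_{t-1,j}} .
\]
With $\norm\cdot_1$ the entrywise norm, we also have
$f_t\le f_{t-1}+\frac12\norm{u_tv_t\tr-u_{t-1}v_{t-1}\tr}_1$. Summing over $t$ and
using $f_0(0)=0$,
\[
2\cR_T\le\norm{u_T}_1\norm{v_T}_1+\sum_t\norm{u_tv_t\tr-u_{t-1}v_{t-1}\tr}_1
+\sum_{t,i,j}\frac{G_{t,ij}^2}{u_{t-1,i}v_{t-1,j}} .
\]
Each term is $O(\Gamma^{\mathrm{diag}})$ by \eqref{eq:rows} and its analogue for
$v_t$, using the Cauchy--Schwarz inequality for the last one.
\end{proof}

\begin{proof}[Proof of the lower bound]
All gradients lie in the first row, whose entries we index by $j=1,\dots,n$. Draw
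a hidden list $I$ of $K=64(B+1)$ independent uniform indices, and independent
uniform angles $\varphi_1,\dots,\varphi_n$. We keep the sum of the gradients in
the form $S_j=r_j\cos\varphi_j$, where the $r_j$ are deterministic and start at
$0$. Put $\tau=n^2$, $\epsilon=1/(8n\tau)$ and $\nu=\E|\cos\varphi_j|=2/\pi$. Each
round is of one of two kinds, and its gradient is the resulting change in $S$.
\begin{itemize}[nosep]
\item A \emph{push} on $j$ increases $r_j$ by $\epsilon$.
\item A \emph{turn} picks a uniform entry $j$ of $I$ and adds $\pm\vartheta_j$ to
$\varphi_j$, with a random sign, where $r_j(1-\cos\vartheta_j)=2\epsilon$.
\end{itemize}
Before round $t$, let $x_j=-\E[W_{t,j}\cos\varphi_j]\le\nu$. In the first
$n\tau/\epsilon$ rounds we push every $r_j$ up to $\tau$. In each of the next
$n\tau/\epsilon$ rounds, we push on some $j$ with $x_j\le\nu/2$ if there is one,
and turn otherwise. This takes $16n^6$ rounds, after which the gradients are zero.

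The schedule depends only on expectations, so it is deterministic. Therefore the
gradients are independent of the learner's seed. Moreover, at all times the angles
are uniform and independent of $I$ and the seed.

The expected regret equals the learner's expected loss plus $\nu\sum_jr_j$. A push
on $j$ raises it by $\epsilon(\nu-x_j)$. This is nonnegative, and at least
$\epsilon\nu/2$ in the second phase. A turn at $j$ has conditional mean gradient
$-2\epsilon\cos\varphi_j$, so turning raises the expected regret by
\[
2\epsilon\,\E\Big[-\frac1K\sum_{j\in I}W_{t,j}\cos\varphi_j\Big].
\]
Given the angles and the seed, $W_t$ is one of $2^B$ fixed matrices, while $I$ is
still uniform. By Hoeffding's lemma and the maximal inequality for sub-Gaussian
variables, the expectation is at least
$\frac1n\sum_jx_j-\sqrt{2B\ln2/K}\ge\nu/4$. Thus every round of the second phase
adds at least $\epsilon\nu/2$, and $\E\cR_T\ge\nu n\tau/2$.

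We always have $\sum_jr_j\le2n\tau$. A turn at $j$ has squared gradient at most
$2r_j^2(1-\cos\vartheta_j)=4\epsilon r_j\le1$. Its index is marginally uniform, so
the sum $V$ of the squared gradients of all turns has $\E V\le8n\tau^2$. The
squared gradients of all pushes sum to at most $\frac14$. Turns touch at most $K$
columns, and $(n\tau^2)^{1/4}\ge n$. Hence
\[
\Gamma^{\mathrm{diag}}\le\big(2m+V^{1/4}\big)\big(2n+K^{3/4}V^{1/4}\big)
\le9K^{3/4}\sqrt{V+n\tau^2}.
\]
So $\E\,\Gamma^{\mathrm{diag}}\le27K^{3/4}\tau\sqrt n$. Comparing the two
expectations gives $\rho\ge\nu\sqrt n/(54K^{3/4})$.
\end{proof}

\section{Additional proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:waist}]
Extend the map to $\reals^d$ by composing it with the projection onto the ball.
Lemma~\ref{lem:gromov} gives a nonempty closed fiber $\widetilde F$ with
$\E\dist(\xi_d,\widetilde F)^2\le d'$. Its point $x_0$ nearest to the origin
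satisfies
$\norm{x_0}\le\E\norm{\xi_d}+\E\dist(\xi_d,\widetilde F)\le2\sqrt d$. Let $F$ be
the intersection of $\widetilde F$ with the ball. It is a fiber of the original
map, and it contains $x_0$.

Put $\zeta=\norm{\xi_d}+2\sqrt d$. Then $\dist(\xi_d,F)\le\zeta$, and a point of
$\widetilde F$ nearest to $\xi_d$ has norm at most $2\zeta$. So the distances from
$\xi_d$ to $F$ and to $\widetilde F$ agree unless $2\zeta>25d$. From
$\E\norm{\xi_d}^4\le3d^2$ we get $\E\zeta^4\le(3^{1/4}+2)^4d^2\le125d^2$.
Therefore
\[
\E\dist(\xi_d,F)^2\le d'+\E\big[\zeta^2\,\mathbf 1\{2\zeta>25d\}\big]
\le d'+\frac{4\,\E\zeta^4}{625d^2}\le d'+1 .\qedhere
\]
\end{proof}

\end{document}
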